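# On the Efficiency Bound for Treatment Effects with Surrogates and Limited Outcome Data: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies that can measure their primary outcome on only some units often record cheaper surrogate outcomes on all of them. Kallus and Mao derived the semiparametric efficiency bound for the average treatment effect (ATE) in this design, and showed that knowing the treatment or labeling propensity score does not change it. We give a short, self-contained proof of their theorem. The doubly robust score, formed from the outcome regressions of one distribution and the propensity scores of another, is unbiased under both, which gives the upper bound. A linear tilt in the direction of this score moves neither propensity score, which gives the lower bound. The proof decomposes no tangent space, differentiates no nuisance function, and has no second-order remainder. It allows unbounded outcomes and also yields the formulas for the efficiency gain from surrogates.

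## 1 Introduction

The outcome that matters most in a study is often the hardest to collect. A trial may obtain biomarkers for every patient but long-term health for only a few. A training program may track early earnings for all participants and later earnings for a subsample. The early measurements, called surrogates, may be unable to replace the primary outcome and still help to predict its missing values.

Kallus and Mao (2020) determined how much precision such data allow. Their main theorem (Theorem 2.1 in the revised version of their paper) gives the semiparametric efficiency bound for the ATE under unconfoundedness, missingness at random and overlap. It also states that the bound is the same when either or both propensity scores are known.

Their proof factors the likelihood into five parts and describes a tangent space for each. It differentiates a triply nested conditional expectation and rewrites each of the three resulting terms as an inner product with the score. It then locates these terms among the five spaces.

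In this paper, we replace these steps by two exact identities. The first writes the difference between the ATEs of two distributions as the difference between two means of a single function (Lemma 2.1). The pathwise derivative then follows from continuity of the propensity scores alone, and the outcome regressions of the perturbed distribution never appear. The second gives straight lines of distributions along which both propensity scores are constant and the ATE is linear (Lemma 2.2). These lines are least favorable, or arbitrarily close to it, so the known and unknown propensity cases are settled together.

Section 1.1 states the assumptions, and Section 1.2 compares our argument with earlier ones. Section 2 presents the theorem, the two identities, and their consequences for other patterns of observation. Section 3 concludes. Appendix A contains all proofs.

### 1.1 Problem Setup

Each unit has covariates $X\in\mathbb R^{d_x}$, a treatment $T\in\{0,1\}$, potential surrogates $S(0),S(1)\in\mathbb R^{d_s}$, integrable potential outcomes $Y(0),Y(1)\in\mathbb R$, and a labeling indicator $R\in\{0,1\}$. Put $S=S(T)$, $Y=Y(T)$ and $Z=(X,T,S)$. We observe independent copies of $W=(Z,R,RY)$, whose true distribution is $P$. The target is $\delta^*=\mathbb E[Y(1)-Y(0)]$. The assumptions are those of Kallus and Mao.

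**Assumption 1 (Unconfoundedness).** $(Y(t),S(t))\perp T\mid X$ for $t=0,1$.

**Assumption 2 (Missing at random).** $R\perp Y(t)\mid X,S(t),T$ for $t=0,1$.

**Assumption 3 (Strict overlap).** For some $\epsilon\in(0,1/2)$, almost surely $\epsilon\le P(T=1\mid X,S)\le1-\epsilon$ and $P(R=1\mid Z)\ge\epsilon$.

The model $\mathcal M$ contains every distribution of $W$ that can arise under these assumptions. For $Q\in\mathcal M$, let $e_Q(X)=Q(T=1\mid X)$ and $r_Q(Z)=Q(R=1\mid Z)$. We take versions for which $e_Q$, $1-e_Q$ and $r_Q$ are bounded away from zero everywhere, and define the bounded weights

$$
\alpha_Q=\frac{T}{e_Q(X)}-\frac{1-T}{1-e_Q(X)},\qquad \beta_Q=\alpha_Q\,\frac{R}{r_Q(Z)}.
$$

The following standard fact lets us work with observed variables only.

**Lemma 1.1.** *A distribution $Q$ of $W$ belongs to $\mathcal M$ if and only if it satisfies Assumption 3 and $\mathbb E_Q|RY|<\infty$. Its ATE is then $\delta(Q)=\mathbb E_Q[\beta_QY]$.*

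**Notation.** Expectations without a subscript are taken under the truth. We write $e^*=e_P$ and $r^*=r_P$, and fix versions of the true regressions

$$
\tilde\mu^*(Z)=\mathbb E[Y\mid Z,R=1],\qquad \mu^*(T,X)=\mathbb E[\tilde\mu^*(Z)\mid T,X].
$$

Omitted arguments are the ones shown here. The model with both propensity scores known is $\mathcal M_0=\{Q\in\mathcal M:e_Q=e^*,\ r_Q=r^*\}$.

### 1.2 Related Literature

**Efficiency with missing data.** Hahn (1998) derived the bound for the ATE with fully observed outcomes and proved its invariance to knowledge of the propensity score. Kallus and Mao use the same kind of tangent space calculation, as does Wang (2026) for a recent extension. If treatment and labeling are viewed as successive interventions, the influence function is a two-period case of the one for the longitudinal g-formula (Bang and Robins, 2005; van der Laan and Gruber, 2012). It can also be obtained from the theory of coarsening at random (Robins et al., 1994; van der Laan and Robins, 2003). That route relies on a general description of all influence functions and a projection, neither of which we use.

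**General methods for pathwise derivatives.** Kennedy (2022) reviews how to verify a candidate influence function through a von Mises expansion. One computes a remainder, which here consists of products of propensity and regression errors, and shows that it is negligible along submodels. Efficiency with known propensity scores then takes a further argument. Luedtke (2024) differentiates primitive maps, such as conditional means, and composes them by a chain rule. Chen et al. (2026) deduce pathwise differentiability from Neyman orthogonality, given differentiable nuisance paths and a Hellinger–Lipschitz condition. Each method has to control how the regressions change along a submodel. In our proof they stay fixed.

**Double robustness.** Our first identity is the familiar double robustness property, used once under each of two distributions. The closest arguments we know are those of Robins et al. (2008, Section 3.1) and Rotnitzky et al. (2021, proof of Proposition 1). The former identify an influence function by showing that its product bias has derivative zero. The latter vary one nuisance at a time, apply unbiasedness, and add the partial derivatives. Robins and Rotnitzky (2001) and Ying (2024) relate double robustness to orthogonality and convexity.

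Linear tilts are also standard (van der Vaart, 1998, Chapter 25), as is viewing a propensity score as a conditional moment restriction (Graham, 2011). Our contribution is to combine these ingredients so that no remainder or partial derivative arises.

## 2 Efficiency Analysis

We first treat the design of Section 1.1. We then apply the same argument to designs that reveal less or more about each unit.

### 2.1 Efficiency Analysis with Surrogates on All Units

The influence function found by Kallus and Mao is $\psi=\psi_1+\psi_2+\psi_3$, where

$$
\psi_1=\mu^*(1,X)-\mu^*(0,X)-\delta^*,\qquad
\psi_2=\alpha_P(\tilde\mu^*-\mu^*),\qquad
\psi_3=\beta_P(Y-\tilde\mu^*).
$$

Put $V^*=\mathbb E[\psi^2]$ and $F=|\psi_1|+|\psi_2|+|\psi_3|$. By overlap, $\mathbb EF<\infty$. We use the usual notion of an efficiency bound (Newey, 1990), with the regularity conditions written out.

**Definition 1 (Regular submodels).** A path $Q_\gamma$ in a model, with $Q_0=P$, is *regular with score* $g\in L_2(P)$ if the following hold for $\gamma$ near zero:

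1. Its densities satisfy $\int(\sqrt{q_\gamma}-\sqrt p-\tfrac12\gamma g\sqrt p)^2=o(\gamma^2)$.
2. The functions $e_{Q_\gamma}$, $1-e_{Q_\gamma}$ and $r_{Q_\gamma}$ have a common lower bound $c>0$.
3. $\sup_\gamma\mathbb E_{Q_\gamma}[F^2]<\infty$.

The *efficiency bound* is the supremum of the Cramér–Rao bounds $(\partial_\gamma\delta(Q_\gamma)|_{\gamma=0})^2/\mathbb E[g^2]$ over regular paths, with $0/0=0$. The *efficient influence function* is the element $\phi$ of the closed linear span of their scores that satisfies $\partial_\gamma\delta(Q_\gamma)|_{\gamma=0}=\mathbb E[\phi g]$ on every regular path.

Condition 2 is also imposed in the original proof. Condition 3 is a tail condition of the kind needed to differentiate even an ordinary mean; see Section 2.3.

**Theorem 2.1 (Kallus and Mao).** *Suppose Assumptions 1–3 hold, and let $\mathcal N$ be any model with $\mathcal M_0\subseteq\mathcal N\subseteq\mathcal M$. If $V^*<\infty$, then the efficient influence function for $\delta^*$ in $\mathcal N$ is $\psi$, and the efficiency bound is $V^*$. If $V^*=\infty$, then the bound is infinite too: paths in $\mathcal M_0$ with bounded likelihood ratios have arbitrarily large Cramér–Rao bounds.*

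The choices of $\mathcal N$ include $\mathcal M$ and the models in which $e^*$, $r^*$ or both are known. Theorem 2.1 therefore contains every assertion of the original theorem.

To prove it, we keep the regressions of $P$ in $\psi$ but use the weights of another distribution $Q$:

$$
\psi_Q=\psi_1+\alpha_Q(\tilde\mu^*-\mu^*)+\beta_Q(Y-\tilde\mu^*).
$$

**Lemma 2.1.** *For every $Q\in\mathcal M$ we have $\mathbb E[\psi_Q]=0$. If $\mathbb E_QF<\infty$, then also $\mathbb E_Q[\psi_Q]=\delta(Q)-\delta^*$, and hence*

$$
\delta(Q)-\delta(P)=\int\psi_Q\,d(Q-P).\tag{1}
$$

The first statement holds because $\psi_Q$ has the right regressions for $P$, and the second because it has the right weights for $Q$. Since $Q-P$ is already of first order, differentiating (1) requires only the convergence of $\psi_Q$ to $\psi$, with no rate.

**Lemma 2.2.** *Let $h(W)$ be bounded, with*

$$
\mathbb Eh=0,\qquad \mathbb E[h\mid X,T]=\mathbb E[h\mid X],\qquad \mathbb E[h\mid Z,R]=\mathbb E[h\mid Z].\tag{2}
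$$

*If $|\gamma|\,\|h\|_\infty\le1/2$, then $dQ_\gamma=(1+\gamma h)\,dP$ defines an element of $\mathcal M_0$, and $\delta(Q_\gamma)=\delta^*+\gamma\,\mathbb E[\psi h]$.*

The function $\psi$ itself satisfies (2). When it is bounded, the line $(1+\gamma\psi)\,dP$ therefore lies in $\mathcal M_0$, has ATE $\delta^*+\gamma V^*$, and has information $V^*$ at zero. Its Cramér–Rao bound is $V^*$. In the other direction, (1) gives the derivative $\mathbb E[\psi g]$ on every regular path in $\mathcal M$, so by Cauchy–Schwarz no path has a larger bound. Appendix A justifies this limit and uses truncation when $\psi$ is unbounded.

### 2.2 Efficiency Analysis under Other Observation Patterns

To measure the value of surrogates, Kallus and Mao compare four settings. In all of them $(X,T,R)$ is observed. In addition, we observe $RY$ in Setting I, $(RS,RY)$ in Setting II, $(S,RY)$ in Setting III, and $(S,Y)$ in Setting IV. One more assumption makes the ATE identifiable in all four.

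**Assumption 4 (Labeling does not depend on surrogates).** $R\perp S(t)\mid T=t,X$ for $t=0,1$. Equivalently, $r^*(Z)=r^*(T,X)$.

In each setting, we read Definition 1 with $F$ equal to the sum of the absolute values of the terms of the function given below.

**Theorem 2.2 (Kallus and Mao).** *Under Assumptions 1–4, the efficiency bound in Setting $j$ is $V_j^*=\mathbb E[\psi_j^2]$, where*

$$
\psi_{\rm I}=\psi_{\rm II}=\psi_1+\beta_P(Y-\mu^*),\qquad
\psi_{\rm III}=\psi_1+\psi_2+\psi_3,\qquad
\psi_{\rm IV}=\psi_1+\alpha_P(Y-\mu^*).
$$

*Knowledge of $e^*$, $r^*$ or both changes none of these bounds.*

**Corollary 2.1 (Kallus and Mao).** *Suppose also that $V^*_{\rm I}<\infty$, and let $\omega_t=\{1-r^*(t,X)\}/\{P(T=t\mid X)\,r^*(t,X)\}$. Then $V^*_{\rm I}=V^*_{\rm II}$ and*

$$
\begin{aligned}
V^*_{\rm I}-V^*_{\rm III}&=\sum_{t=0,1}\mathbb E\big[\omega_t\operatorname{Var}\big(\mathbb E[Y(t)\mid X,S(t)]\mid X\big)\big],\\
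V^*_{\rm III}-V^*_{\rm IV}&=\sum_{t=0,1}\mathbb E\big[\omega_t\operatorname{Var}\big(Y(t)\mid X,S(t)\big)\big].
\end{aligned}
$$

Thus surrogates remove the cost of missing labels for exactly the part of the outcome variance that they explain.

### 2.3 Aside: Other Regularity Conventions

The tail condition in Definition 1 cannot simply be dropped. Let $P'_\gamma$ be obtained from $P$ by adding $T/\gamma^3$ to $Y$, and put $Q_\gamma=(1-\gamma^4)P+\gamma^4P'_\gamma$. This path lies in $\mathcal M_0$ and has score zero, because its squared Hellinger distance from $P$ is $O(\gamma^4)$. Yet $\delta(Q_\gamma)=\delta^*+\gamma$, so no influence function would exist if such paths were admitted.

When $V^*<\infty$, condition 3 holds on every path with bounded likelihood ratios. One may also use the customary moment condition on the outcome.

**Proposition 2.1.** *If $\mathbb E[RY^2]<\infty$, then Theorem 2.1 remains true with condition 3 replaced by $\sup_\gamma\mathbb E_{Q_\gamma}[RY^2]<\infty$.*

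## 3 Conclusion

We proved the efficiency bound of Kallus and Mao from two properties of the doubly robust score. It can be made unbiased under two distributions at once, and tilting by it preserves both propensity scores. The first property bounds the difficulty of the largest model from above. The second bounds the difficulty of the smallest model from below, and the two bounds agree. We have not revisited their separate results on cross-fitted estimators or on a vanishing fraction of labeled data.

## Appendix A: Proofs

Sections A.1–A.3 prove Theorem 2.1 using only elementary measure theory. Section A.4 proves the supplementary results.

### A.1 Supporting Lemma

For a fixed integrand, the following lemma is classical (Ibragimov and Has'minskii, 1981, Section I.7). Chen et al. (2026, Lemma 3) treat an integrand that is differentiable in $\gamma$. Ours only has to converge.

**Lemma A.1.** *Let $Q_\gamma$ satisfy condition 1 of Definition 1. Suppose that $f_\gamma\to f$ in $P$-probability and that $\int f_\gamma^2\,d(Q_\gamma+P)$ is bounded. Then $\gamma^{-1}\int f_\gamma\,d(Q_\gamma-P)\to\mathbb E[fg]$.*

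*Proof.* The functions $u_\gamma=f_\gamma(\sqrt{q_\gamma}+\sqrt p)$ have bounded $\int u_\gamma^2$. By condition 1 and Cauchy–Schwarz,

$$
\frac1\gamma\int f_\gamma\,d(Q_\gamma-P)
=\int u_\gamma\,\frac{\sqrt{q_\gamma}-\sqrt p}{\gamma}
=\frac12\,\mathbb E\Big[g\,\frac{u_\gamma}{\sqrt p}\Big]+o(1).
$$

The variables $u_\gamma/\sqrt p$ tend to $2f$ in $P$-probability. They are bounded in $L_2(P)$, so their products with $g$ are uniformly integrable, again by Cauchy–Schwarz. We may therefore pass to the limit. ∎

### A.2 Proofs for Section 1

*Proof for Lemma 1.1.* Let $Q\in\mathcal M$. Overlap and integrability are immediate. Assumption 2, applied on each event $T=t$, gives $\mathbb E_Q[R\mid Z,Y]=r_Q(Z)$. Together with Assumption 1, this yields

$$
\mathbb E_Q[\beta_QY]=\mathbb E_Q[\alpha_QY]=\mathbb E_Q[Y(1)-Y(0)],\tag{3}
$$

where expectations involving unobserved variables refer to any admissible distribution that induces $Q$.

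Conversely, let $Q$ satisfy the two conditions, and draw $X$ from $Q$. Given $X$, draw $T$ and the two pairs $(S(t),Y(t))$ independently. Take $T$ from $Q(\cdot\mid X)$, $S(t)$ from $Q(\cdot\mid X,T=t)$, and $Y(t)$ from $Q(\cdot\mid X,T=t,S=S(t),R=1)$. Set $R=\mathbf 1\{U\le r_Q(Z)\}$ for an independent uniform variable $U$.

The observed data have distribution $Q$, and Assumption 1 holds. Given $(X,T,S(t))$, the indicator $R$ is a function of $(U,S(1-t))$, which is conditionally independent of $Y(t)$. This is Assumption 2. Finally, the weighting used in (3) gives $\mathbb E_Q[|Y(0)|+|Y(1)|]=\mathbb E_Q|\beta_QY|<\infty$. ∎

### A.3 Proofs for Section 2.1

*Proof for Lemma 2.1.* Suppose $\mathbb E_QF<\infty$. Since $|\alpha_P|\ge1$ and $|\beta_P|\ge R$, both $\tilde\mu^*-\mu^*$ and $R(Y-\tilde\mu^*)$ are $Q$-integrable. By overlap and $\mathbb E_Q|RY|<\infty$, so are $\tilde\mu^*$ and each $\mu^*(t,X)$. We may thus regroup:

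$$
\psi_Q+\delta^*=\beta_QY+(\alpha_Q-\beta_Q)\tilde\mu^*+\{\mu^*(1,X)-\mu^*(0,X)-\alpha_Q\mu^*\}.\tag{4}
$$

Under $Q$, the first term has mean $\delta(Q)$, the second has mean zero given $Z$, and the third has mean zero given $X$. Hence $\mathbb E_Q[\psi_Q]=\delta(Q)-\delta^*$.

Under $P$, the definitions of the regressions give, for any $Q\in\mathcal M$,

$$
\mathbb E[\alpha_Q(\tilde\mu^*-\mu^*)\mid X,T]=0,\qquad
\mathbb E[\beta_Q(Y-\tilde\mu^*)\mid Z,R]=0.\tag{5}
$$

So $\mathbb E[\psi_Q]=\mathbb E[\psi_1]$ for every $Q$. Taking $Q=P$ in the first part shows that this common value is zero. ∎

*Proof for Lemma 2.2.* The density $1+\gamma h$ has mean one and lies in $[1/2,3/2]$, so it changes conditional probabilities by a factor of at most 3. Thus $Q_\gamma\in\mathcal M$ by Lemma 1.1.

By (2), the likelihood ratio of $(X,T)$ is $1+\gamma\mathbb E[h\mid X]$. It does not involve $T$, so $e_{Q_\gamma}=e^*$. Likewise, the likelihood ratio of $(Z,R)$ does not involve $R$, so $r_{Q_\gamma}=r^*$. Hence $\psi_{Q_\gamma}=\psi$, and (1) gives the formula for $\delta(Q_\gamma)$. ∎

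*Proof for Theorem 2.1.* By (5), $\psi_1=\mathbb E[\psi\mid X]$ and $\psi_1+\psi_2=\mathbb E[\psi\mid Z]$. So $V^*<\infty$ exactly when $\psi_1,\psi_2,\psi_3$ all lie in $L_2(P)$. Suppose first that this holds.

**Upper bound.** Let $Q=Q_\gamma$ run along a regular path in $\mathcal M$, and put $s=\operatorname{sign}(r_Q-r^*)$. The variable $s(r_Q-R)$ is bounded by one in absolute value and has $Q$-mean zero. Therefore

$$
\mathbb E|r_Q-r^*|=\mathbb E[s(r_Q-R)]\le\int|q_\gamma-p|\longrightarrow0.
$$

The same argument applies to $e_Q$. By condition 2, it follows that $\psi_Q\to\psi$ in $P$-probability and $|\psi_Q|\le F/c^2$. Condition 3 now lets us apply Lemma A.1 to (1):

$$
\partial_\gamma\delta(Q_\gamma)\big|_{\gamma=0}=\mathbb E[\psi g].\tag{6}
$$

By Cauchy–Schwarz, every Cramér–Rao bound is at most $V^*$.

**Lower bound.** Let $b_j$ be $\psi_j$ clipped to $[-n,n]$. Put $h=h_1+h_2+h_3$, where

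$$
h_1=b_1-\mathbb Eb_1,\qquad h_2=b_2-\mathbb E[b_2\mid X,T],\qquad h_3=b_3-\mathbb E[b_3\mid Z,R].
$$

Then $\mathbb E[h\mid X,T]=h_1$ is a mean-zero function of $X$, and $\mathbb E[h\mid Z,R]=h_1+h_2$ is a function of $Z$. So Lemma 2.2 gives a path in $\mathcal M_0$. It is regular with score $h$, because $\sqrt{1+\gamma h}=1+\gamma h/2+O(\gamma^2)$ uniformly and the likelihood ratios are bounded.

By (5) and $\mathbb E\psi_1=0$, we have $h\to\psi$ in $L_2(P)$ as $n\to\infty$. Hence the Cramér–Rao bounds $(\mathbb E[\psi h])^2/\mathbb E[h^2]$ tend to $V^*$. Moreover, $\psi$ is a limit of scores and satisfies (6), so it is the efficient influence function.

**Infinite variance.** If $V^*=\infty$, use the same paths. Cross terms vanish by conditioning, so

$$
\mathbb E[\psi h]=\sum_{j=1}^3\mathbb E[\psi_jb_j]\ge\sum_{j=1}^3\mathbb E[b_j^2]\ge\mathbb E[h^2].
$$

The Cramér–Rao bound is therefore at least $\sum_j\mathbb E[\psi_jb_j]$, which increases to $\sum_j\mathbb E[\psi_j^2]=\infty$. ∎

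### A.4 Proofs for Sections 2.2 and 2.3

*Proof for Theorem 2.2.* The model of Setting III lies between $\mathcal M_0$ and $\mathcal M$, so Theorem 2.1 applies. For the other settings, note that Assumptions 2 and 4 give

$$
R\perp(S,Y)\mid X,T,\tag{7}
$$

and hence $\mathbb E[Y\mid X,T,R]=\mu^*$. Let $w_Q=\beta_Q$ in Settings I and II, and $w_Q=\alpha_Q$ in Setting IV. This weight is a function of $(X,T,R)$, and $\delta(Q)=\mathbb E_Q[w_QY]$ by (3).

The function $\psi_Q=\psi_1+w_Q(Y-\mu^*)$ has $P$-mean zero. Its $Q$-mean is $\delta(Q)-\delta^*$, because $\mathbb E_Q[w_Q\mu^*\mid X]=\mu^*(1,X)-\mu^*(0,X)$. So (1) holds, and the upper bound follows as before.

For the lower bound, tilt by $h=h_1+h_2$. Here $h_1$ is as before, and $h_2$ is $w_P(Y-\mu^*)$ clipped and then centered given $(X,T,R)$. The likelihood ratio of $(X,T,R)$ is $1+\gamma h_1(X)$, so both propensity scores are preserved. In Setting IV, $h$ depends only on $(X,T,Y)$, so (7) is preserved too.

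To see that the tilt lies in the model, use the construction in Lemma 1.1, drawing $(S(t),Y(t))$ from $Q_\gamma(\cdot\mid X,T=t,R=1)$. In Setting I, do this for the tilt of Setting II and discard $S$. By (7), this conditional distribution has a density in $[1/3,3]$ relative to the true distribution of $(S,Y)$ given $X$ and $T=t$. Assumption 3 therefore holds with $\epsilon/9$, and Assumption 4 holds by construction. Now (1) gives $\delta(Q_\gamma)=\delta^*+\gamma\mathbb E[\psi_Ph]$, and we let $n\to\infty$ as in the proof of Theorem 2.1. ∎

*Proof for Corollary 2.1.* By (7) and Assumption 1, the distribution of $(S,Y)$ given $(X,T=t,R)$ is that of $(S(t),Y(t))$ given $X$. Put

$$
A_t=\operatorname{Var}(\mathbb E[Y(t)\mid X,S(t)]\mid X),\qquad
B_t=\mathbb E[\operatorname{Var}(Y(t)\mid X,S(t))\mid X].
$$

The terms of each influence function are orthogonal. Each bound therefore equals $\mathbb E[\psi_1^2]+\sum_t\mathbb E[C_t/P(T=t\mid X)]$, where $C_t$ is

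$$
\frac{A_t+B_t}{r^*(t,X)}\ \text{ in I and II},\qquad
A_t+\frac{B_t}{r^*(t,X)}\ \text{ in III},\qquad
A_t+B_t\ \text{ in IV}.
$$

Subtracting gives the claims. ∎

*Proof for Proposition 2.1.* The linear tilts satisfy the new condition, so only (6) needs proof. By Jensen's inequality and overlap, $G=|\tilde\mu^*|+|\mu^*(0,X)|+|\mu^*(1,X)|$ lies in $L_2(P)$.

Let $f_\gamma$ be $\psi_{Q_\gamma}$ with both regressions clipped at $\pm1/|\gamma|$. As before, $f_\gamma\to\psi$ in $P$-probability. The regrouping (4) is valid for any bounded functions in place of the regressions, so $\mathbb E_{Q_\gamma}f_\gamma=\delta(Q_\gamma)-\delta^*$. Since $\mathbb E\psi_{Q_\gamma}=0$, there is a constant $C$ with

$$
|\mathbb Ef_\gamma|\le C\,\mathbb E\big[G\,\mathbf 1\{G>1/|\gamma|\}\big]
\le C|\gamma|\,\mathbb E\big[G^2\mathbf 1\{G>1/|\gamma|\}\big]=o(\gamma).
$$

Finally, $q_\gamma\le2p+2(\sqrt{q_\gamma}-\sqrt p)^2$ gives $\mathbb E_{Q_\gamma}[\min(G,1/|\gamma|)^2]\le2\mathbb E[G^2]+O(1)$. Thus $\int f_\gamma^2\,d(Q_\gamma+P)$ is bounded, and Lemma A.1 yields (6). ∎
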